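\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Etr}{\mathcal{E}_{tr}}

\title{Why Do the Sufficient Conditions Suffice?\\
A View of Domain Generalization Through One Error Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypothesis can be optimal on all training domains and still fail on a new one. Vuong et al.\ (2025) show that, under label-identifiability and causal support, each of three conditions excludes this failure: an invariant representation, diverse training domains, or optimality under invariance-preserving augmentation. Their proof passes through a structural description of invariant encoders and three separate theorems. We give one short argument for all three conditions. It follows a single set, the inputs at which the prediction could be improved. A hypothesis is optimal on a domain exactly when this set has probability zero there. If the set has positive probability in any domain, each condition makes it appear in training, after at most one augmentation. The argument constructs no encoder and needs no convexity of the loss or uniqueness of the best prediction. The accompanying necessity theorem, in its factorization form, follows from the same criterion.
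\end{abstract}

\section{Introduction}

Domain generalization (DG) asks for a predictor that is fitted on a few distributions and remains optimal on others. Three familiar families of methods come with guarantees of this kind.

\textit{Representation alignment} looks for features that behave alike in all domains. \citet{ruan2022} characterize the optimal representations by risk minimization and support matching, for discrete spaces and a unique Bayes predictor.

\textit{Invariant prediction} relies on variety among the training domains. For linear classification, \citet[Theorem~3]{ahuja2021} obtain generalization when training covers the joint support of the invariant and spurious features.

\textit{Data augmentation} creates that variety artificially. \citet{wang2022} derive minimax guarantees from transformations that preserve a causal feature of the input.

\citet{vuong2025} place the three guarantees in one causal model. Their main result, Theorem~3.2, says that training optimality together with any one of three sub-conditions implies optimality on every domain. Theirs is the only earlier proof of the complete statement that we know of. Table~\ref{tab:summary} sets it beside ours.

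\begin{table}[h]
\centering\small
\caption{Summary of the Two Proofs ($B$ is the error set)}
\label{tab:summary}
\begin{tabular}{p{0.22\linewidth}p{0.38\linewidth}p{0.30\linewidth}}
\toprule
\textbf{Sub-condition} & \textbf{\citet{vuong2025}} & \textbf{This paper}\\
\midrule
Invariant representation & Describe all invariant encoders, move the risk to the causal space, identify the best classifier & Whether $X\in B$ is decided by the causal factor\\
\midrule
Diverse domains & Expand the risk again over all latent variables & The chance that $X\in B$ is decided by the two factors\\
\midrule
Augmentation & Describe the action of all transformations, reduce to diverse domains & One transformation moves inputs into $B$\\
\bottomrule
\end{tabular}
\end{table}

We contribute the following.

\textbf{1. One proof for three sufficient conditions.} We prove the theorem directly from the definitions (Section~\ref{sec:conditions}; the whole proof is Appendix~\ref{app:sufficient}). For countable spaces it uses no outside result. For uncountable spaces, Lusin's theorem is used only to make the augmentation measurable.

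\textbf{2. Which conventions does the theorem need?} The original proof treats supports through densities and uses a hypothesis class that reaches the Bayes risk. We make both conventions explicit and show that neither can simply be dropped (Section~\ref{sec:conventions}).

\textbf{3. Necessity from the same criterion.} We recover the necessity theorem of \citet{vuong2025} for cross-entropy, with preservation of information read as factorization, as in their proof (Theorem~\ref{thm:necessary}).

\section{Preliminaries}

Our notation follows \citet{vuong2025}. All spaces are standard Borel, which includes countable sets and Borel subsets of $\mathbb{R}^d$. All maps are Borel, and $0\cdot\infty=0$.

\subsection{The Domain Generalization Setting}

Each domain $e\in\mathcal{E}$ has a distribution $\PP^e$, with expectation $\EE^e$, for an input $X\in\mathcal{X}$ and a label $Y\in\{1,\dots,C\}$. A hypothesis $f=h\circ g\in\mathcal{F}$ consists of a representation $g$ and a classifier $h$ with values in the probability simplex $\mathcal{Y}_\Delta$. The loss $\ell(\alpha,y)\in[0,\infty]$ is arbitrary, except that it is finite when $\alpha$ is uniform. Cross-entropy, hinge, $L_1$ and $L_2$ losses all qualify. The risk is $\mathcal{L}(f,\PP^e)=\EE^e[\ell(f(X),Y)]$.

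\textit{Objective}: We call $f\in\mathcal{F}$ \emph{optimal} on a distribution if it minimizes the risk there over $\mathcal{F}$. From a finite set of training domains $\Etr\subset\mathcal{E}$, we want a member of
\[
\mathcal{F}^*=\bigcap_{e\in\mathcal{E}}\operatorname*{argmin}_{f\in\mathcal{F}}\mathcal{L}(f,\PP^e).
\]

\subsection{Assumptions on How the Data Arise}

Domain $e$ determines the law of a causal factor $Z_c\in\mathcal{Z}_c$ and a spurious factor $Z_e\in\mathcal{Z}_e$. The noise $U\in\mathcal{U}$ is independent of this pair and has the same law in every domain. The input is $X=\psi(Z_c,Z_e,U)$, and $\mathcal{X}$ is the range of $\psi$. Given $(Z_c,Z_e,U)$, the label has a law $\PP(Y\mid Z_c)$ that depends only on $Z_c$, and not on the domain.

Call two inputs \emph{siblings} if they can be written as $\psi(z_c,z_e,u)$ and $\psi(z_c,z_e',u')$ with the same $z_c$. Every input is its own sibling. An input may have several possible causal factors, so the relation need not be transitive.

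\subsection{Assumptions That Make Generalization Possible}

\begin{assumption}[Label-identifiability]\label{as:label}
Causal factors that can generate a common input have the same label law.
\end{assumption}

Thus $p(\psi(z_c,z_e,u)):=\PP(Y\mid Z_c=z_c)$ defines a map $p:\mathcal{X}\to\mathcal{Y}_\Delta$. It agrees on siblings, and $p(X)$ is the conditional law of $Y$ given $X$ in every domain.

\begin{assumption}[Causal support]\label{as:support}
$\bigcup_{e\in\Etr}\operatorname{supp}\PP^e(Z_c)=\mathcal{Z}_c$.
\end{assumption}

\begin{definition}[Invariance]\label{def:invariance}
The set $\mathcal{G}_c$ of \emph{invariant representations} consists of the $g_c$ that agree on siblings and retain the label law, meaning that $p=q\circ g_c$ for some map $q$. The set $\mathcal{T}$ of \emph{invariance-preserving transformations} consists of all $T:\mathcal{X}\to\mathcal{X}$ such that $g_c\circ T=g_c$ for every $g_c\in\mathcal{G}_c$. The augmented domain $T\#\PP^e$ is the law of $(T(X),Y)$ under $\PP^e$.
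\end{definition}

\begin{definition}[Error set]\label{def:error}
The Bayes loss and the regret of $f$ at $x$ are
\[
b(x)=\inf_{\alpha\in\mathcal{Y}_\Delta}\sum_y p(x)[y]\,\ell(\alpha,y),
\qquad
\delta_f(x)=\sum_y p(x)[y]\,\ell(f(x),y)-b(x)\ \ge 0 .
\]
The \emph{error set} of $f$ is $B=\{x:\delta_f(x)>0\}$.
\end{definition}

Taking $\alpha$ uniform shows that $b$ is bounded. We keep two conventions from the original proof.

\textbf{Supports.} The laws of the factors have densities with respect to reference measures common to all domains, such as counting or Lebesgue measure. The support is the set where the density is positive, as in \citet{ahuja2021}. Let $W$ be $Z_c$ or $(Z_c,Z_e)$, and suppose that its training supports cover its whole space. Then, for every domain $e'$ and Borel set $A$,
\begin{equation}\label{eq:cover}
\PP^{e'}(W\in A)>0\quad\Longrightarrow\quad \PP^{e}(W\in A)>0\ \text{ for some } e\in\Etr .
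\end{equation}
Indeed, $A$ has positive reference measure, and the sum of the training densities is positive on it. We use supports only through \eqref{eq:cover}.

\textbf{Hypotheses.} The class reaches the Bayes loss: for each $\varepsilon>0$, some $f'\in\mathcal{F}$ has $\delta_{f'}\le\varepsilon$ everywhere. \citet[Corollary~A.5]{vuong2025} use the special case where $\ell$ is cross-entropy and the true label law is an available hypothesis. The class of all maps has this property for every loss (Appendix~\ref{app:conventions}).

\section{DG: A View Through the Error Set}

In this section we state the conditions for generalization and then examine the two conventions.

\subsection{Sufficient and Necessary Conditions}\label{sec:conditions}

\begin{theorem}[Sufficient conditions; Theorem~3.2 of \citealp{vuong2025}]\label{thm:sufficient}
Let Assumptions~\ref{as:label} and~\ref{as:support} hold, and let $f=h\circ g$ be optimal on every training domain. Each of the following implies $f\in\mathcal{F}^*$:
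\begin{enumerate}
\item \textbf{Invariant representation:} $g\in\mathcal{G}_c$.
\item \textbf{Diverse domains:} $\bigcup_{e\in\Etr}\operatorname{supp}\PP^e(Z_c,Z_e)=\mathcal{Z}_c\times\mathcal{Z}_e$.
\item \textbf{Augmentation:} $f$ is optimal on $T\#\PP^e$ for all $T\in\mathcal{T}$ and $e\in\Etr$.
\end{enumerate}
(See Appendix~\ref{app:sufficient} for the proof.)
\end{theorem}

The reason is that $f$ is optimal on a domain exactly when its error set has probability zero there. So we only have to make an error in a target domain show up in training. With an invariant representation, the siblings of an error are errors too, and causal support finds them. With diverse domains, the same error already occurs in training. With augmentation, we replace a training input by a sibling that is an error.

The second result concerns representations that lose no invariant information.

\begin{definition}[Invariance-preserving representation]\label{def:preserving}
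We write $g\in\mathcal{G}_s$ if there are $g_c\in\mathcal{G}_c$ and a map $\phi$ such that $\phi(g(X))=g_c(X)$ almost surely in every domain.
\end{definition}

\citet{vuong2025} state this condition as $I(g(X);g_c(X))=I(X;g_c(X))$ and turn it into a factorization in their proof. The two forms agree when $X$ is drawn from a countable mixture that gives each domain positive weight and $g_c(X)$ has finite Shannon entropy. In that case the two mutual informations differ by $H(g_c(X)\mid g(X))$.

\begin{theorem}[Necessary condition; cf.\ Theorem~3.4 of \citealp{vuong2025}]\label{thm:necessary}
Let Assumption~\ref{as:label} hold, let $\ell$ be cross-entropy, and let representations and classifiers be unrestricted. A representation $g$ admits a classifier $h$ with $h\circ g\in\mathcal{F}^*$ exactly when $g\in\mathcal{G}_s$. (See Appendix~\ref{app:necessary} for the proof.)
\end{theorem}

It matters that Definition~\ref{def:preserving} asks only for \emph{some} $g_c$. If $X=Z_c$ is a fair bit independent of $Y$, a constant $g$ is good enough, although it does not determine the invariant representation $g_c(x)=x$.

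\subsection{Why Are the Two Conventions Needed?}\label{sec:conventions}

Take cross-entropy, trivial $Z_e$ and $U$, $X=Z_c$, and $g$ the identity. Then $g\in\mathcal{G}_c$, and $\mathcal{T}$ contains only the identity. Training optimality and causal support therefore imply all three sub-conditions.

\textit{An arbitrary hypothesis class is not enough.} Let $X=Y\in\{1,2\}$, and allow only constant classifiers. The prediction $(\frac12,\frac12)$ is optimal on the uniform training domain. It is not optimal on the domain with masses $(\frac13,\frac23)$.

\textit{Topological support is not enough.} Let $\mathcal{X}=[0,1]$ and $C=2$, with $Y=1$ always. The uniform training domain has full topological support. Put $f(0)=(\frac12,\frac12)$ and $f(x)=(1,0)$ for $x>0$. This $f$ is optimal in training but not on the domain concentrated at $0$. When the regret is continuous in the latent variables, our proof also works for topological supports (Appendix~\ref{app:conventions}).

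\section{Understanding Earlier Proofs via the Error Set}

We now identify what our argument takes from earlier work and what it removes. Writing excess risk as the mean of a nonnegative pointwise regret is classical \citep[Chapter~3]{steinwart2008}.

\subsection{Representation Alignment}

The principle that a source minimizer is optimal wherever the supports are shared underlies the theorem of \citet{ruan2022}. To apply it, \citet{vuong2025} construct an encoder into $\mathcal{Z}_c$ and describe every invariant encoder as a relabelling of causal factors (their Proposition~A.4 and Corollary~A.5). They then push the risk forward through that relabelling and identify the classifier. We need only that $f$ and $p$ agree on siblings. Since we never identify the best prediction, ties cause no difficulty. Theorem~\ref{thm:necessary} is a multi-domain form of the factorization criterion of \citet{sevetlidis2026}.

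\subsection{Invariant Prediction}

Sub-condition~2 extends the linear result of \citet{ahuja2021}. Our treatment is the null-set form of the standard density-ratio argument for covariate shift \citep[see, e.g.,][]{simchowitz2023}, and we claim no novelty for this case on its own.

\subsection{Augmentation}

The transformations in $\mathcal{T}$ are the causal invariant transformations of \citet{wang2022}. From that work we take the ideas of linking inputs with the same causal feature and of considering a worst-case transformation. There the causal feature is a function of the input, which is not assumed here. \citet{vuong2025} argue that all of $\mathcal{T}$ together has the effect of diverse domains. We do not have to fill the latent space in this way, because one transformation chosen from the error set already exposes a failure.

\section{Conclusion}

The three sufficient conditions work for one reason: each prevents the error set from having positive probability in a target domain while staying invisible in training. Following this set removes the need for a structure theory of invariant encoders and for separate risk calculations.

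\appendix
\section{Theoretical Development}

Recall that $p(x)$ is the label law at $x$, that $b$ is the Bayes loss, and that $B=\{\delta_f>0\}$ is the error set.

\subsection{Proof of the Sufficient Conditions}\label{app:sufficient}

\noindent\textbf{Theorem~\ref{thm:sufficient} (restated).} \textit{Under Assumptions~\ref{as:label} and~\ref{as:support}, a training-optimal $f=h\circ g$ that satisfies sub-condition 1, 2 or 3 is optimal on every domain.}

\begin{proof}
\underline{\textit{Step 1: Optimality means avoiding $B$.}}
Let $T$ be a \emph{sibling map}, that is, a map sending each input to one of its siblings. The identity is an example. Then $T\in\mathcal{T}$ and $p\circ T=p$, hence also $b\circ T=b$. Conditioning on $X$ gives, for every $f'\in\mathcal{F}$,
\[
\mathcal{L}(f',T\#\PP^e)=\EE^e[b(X)]+\EE^e[\delta_{f'}(T(X))].
\]
The first term is finite and does not involve $f'$. The second has infimum zero over $\mathcal{F}$. Since $\delta_f\ge0$,
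\begin{equation}\label{eq:criterion}
f\text{ is optimal on }T\#\PP^e\iff \PP^e(T(X)\in B)=0 .
\end{equation}

\noindent\underline{\textit{Step 2: An error in any domain appears in training.}}
Suppose that $f$ is not optimal on some domain $e'$, so that $\PP^{e'}(X\in B)>0$. We find $e\in\Etr$ and a sibling map $T$ with $\PP^e(T(X)\in B)>0$, where $T$ is the identity in cases 1 and 2. By \eqref{eq:criterion}, this contradicts the hypothesis.

\begin{enumerate}
\item Both $f=h\circ g$ and $p$ agree on siblings, hence so does $\delta_f$. Thus $\{X\in B\}$ is an event about $Z_c$ alone: it equals $\{\psi(Z_c,z_e,u)\in B\}$ for any fixed $z_e,u$. By \eqref{eq:cover}, it has positive probability in a training domain.

\item Put $\beta(z_c,z_e)=\PP(\psi(z_c,z_e,U)\in B)$. In every domain, $\PP^e(X\in B)=\EE^e[\beta(Z_c,Z_e)]$, which is positive exactly when $\PP^e(\beta(Z_c,Z_e)>0)>0$. Apply \eqref{eq:cover} to the set $\{\beta>0\}$.

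\item Let $A$ be the set of causal factors that can generate an input in $B$. Then $\PP^{e'}(Z_c\in A)>0$, so \eqref{eq:cover} gives a training domain $e$ with $\PP^e(Z_c\in A)>0$. Let $T$ move each input to a sibling in $B$ if it has one, and fix it otherwise. Then $T(X)\in B$ whenever $Z_c\in A$.
\end{enumerate}
This finishes cases 1 and 2, and it finishes case 3 when the spaces are countable.

\medskip
\noindent\underline{\textit{Step 3: Measurability in case 3.}}
On uncountable spaces, we make $A$ and $T$ Borel by restricting the construction to compact sets. Identify $\mathcal{X},\mathcal{Z}_c,\mathcal{Z}_e,\mathcal{U}$ with Borel subsets of $\mathbb{R}$, and write $V=(Z_c,Z_e,U)$. We use Lusin's theorem \citep[Section~17]{kechris1995} in the following form: under any law of $V$, a Borel set of positive probability contains a compact set of positive probability on which the restriction of $\psi$ is continuous.

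Choose such a set $K'\subseteq\psi^{-1}(B)$ for $\PP^{e'}$, and let $A$ now be its projection to $\mathcal{Z}_c$, which is compact. As before, some training domain $e$ has $\PP^e(Z_c\in A)>0$. Choose such a set $K\subseteq A\times\mathcal{Z}_e\times\mathcal{U}$ for $\PP^e$. Then
\[
R=\{(\psi(v),\psi(v')):\ v\in K\text{ and }v'\in K'\text{ have the same causal factor}\}
\]
is a compact set of sibling pairs. Its first projection is $\psi(K)$, and its second projection lies in $B$. Set $T(x)=\min\{x':(x,x')\in R\}$ on $\psi(K)$, and $T(x)=x$ elsewhere. This sibling map is Borel, because $\{x\in\psi(K):T(x)\le t\}$ is the first projection of the compact set $\{(x,x')\in R:x'\le t\}$. Finally, $\PP^e(T(X)\in B)\ge\PP^e(V\in K)>0$.
\end{proof}

\subsection{Proof of the Necessary Condition}\label{app:necessary}

\noindent\textbf{Theorem~\ref{thm:necessary} (restated).} \textit{Under Assumption~\ref{as:label}, for cross-entropy and unrestricted classes, some $h\circ g$ lies in $\mathcal{F}^*$ if and only if $g\in\mathcal{G}_s$.}

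\begin{proof}
Here $\delta_f(x)=\mathrm{KL}(p(x)\,\|\,f(x))$, which vanishes exactly when $f(x)=p(x)$. By \eqref{eq:criterion}, $h\circ g\in\mathcal{F}^*$ means that $h(g(X))=p(X)$ almost surely in every domain.

\textit{``If'' direction.} Take $\phi$ and $g_c$ from Definition~\ref{def:preserving}, write $p=q\circ g_c$, and put $h=q\circ\phi$.

\textit{``Only if'' direction.} The map $p$ itself belongs to $\mathcal{G}_c$. Take $g_c=p$ and $\phi=h$.
\end{proof}

\subsection{Notes on the Conventions}\label{app:conventions}

\paragraph{The maps $p$ and $b$ are automatically Borel.}
The preimage under $p$ of a Borel set and the complement of that preimage are both images of Borel sets under $\psi$. Suslin's theorem says that a set with this property is Borel \citep[Section~14]{kechris1995}. For $b$, choose predictions $\alpha_1,\alpha_2,\dots$ whose loss vectors $(\ell(\alpha_n,y))_y$ are dense among all loss vectors, treating $\infty$ as an isolated point. The infimum defining $b$ can be taken over these predictions, so $b$ is Borel.

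\paragraph{The class of all maps reaches the Bayes loss.}
At each $x$, predict the first $\alpha_n$ whose conditional loss is below $b(x)+\varepsilon$. This Borel hypothesis has regret at most $\varepsilon$.

\paragraph{Topological supports.}
Suppose that the latent spaces are separable metric spaces and that $\delta_f\circ\psi$ is continuous, or merely lower semicontinuous. Then Theorem~\ref{thm:sufficient} also holds for topological supports, with no densities required. In Step~2 the set $\psi^{-1}(B)$ is now open, so it contains an open box $O_c\times O_e\times O_u$ of positive $\PP^{e'}$-probability.

In case 2, some training domain gives positive probability to $O_c\times O_e$. The noise is independent and its law is fixed, so that domain gives positive probability to the box as well.

In cases 1 and 3, choose a training domain $e$ with $\PP^e(Z_c\in O_c)>0$, and fix $(z_e,u)\in O_e\times O_u$. Replace the target law of $V$ by the law of $(Z_c,z_e,u)$ under $\PP^e$. This law gives positive probability to $\psi^{-1}(B)$. It also satisfies \eqref{eq:cover} for $W=Z_c$, since its causal marginal is that of $e$. Cases 1 and 3 use nothing else about the target.

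\end{document}
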